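# WHEN FARKAS-TYPE CONSTRAINT QUALIFICATIONS FORCE INTERIOR POINTS IN CONVEX INFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The locally Farkas-Minkowski (LFM) property is the weakest constraint qualification giving KKT multipliers for convex programs with infinitely many constraints, and it does not mention interior points. We prove that it produces them for a large class of systems in Banach spaces. The class contains the countable Fréchet differentiable systems, the σ-compact systems with jointly norm-continuous gradients, and the Lipschitz constraints on the image of a compact operator. Suppose that such a system is LFM, and that its set constraint $C$ either has a feasible interior point or is a box in $c_0$ or $\ell_p$, $1<p<\infty$. Then the feasible set has non-empty interior relative to $C\cap M$, for some closed affine subspace $M$ of finite codimension. In the first case we also obtain error bounds on a dense open part of the relative boundary inside $\operatorname{int}C$. Finally, a linear Farkas-Minkowski system in a Banach space, with coefficients that are Hölder functions of finitely many parameters, involves only finitely many independent functionals. We determine all the moduli of continuity for which this is true.

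## 1. INTRODUCTION

We study the constraints of the convex program

$$\text{(P)}\qquad \text{Minimize } f(x)\quad\text{subject to}\quad f_t(x)\le 0,\ t\in T,\quad x\in C.$$

Here $X$ is a real Banach space, $C\subset X$ is closed and convex, $T$ is any set, and $f,f_t:X\to\mathbb R\cup\{+\infty\}$ are proper, lower semicontinuous and convex. The constraint system

$$\sigma:=\{f_t(x)\le 0,\ t\in T;\ x\in C\}$$

is always supposed to have a non-empty solution set $A$.

The Farkas-Minkowski (FM) property and its local version (LFM) come from semi-infinite programming ([4], [9], [13], [21]). Dinh, Goberna, López and Son [5] studied them for arbitrary convex systems. They proved that FM implies LFM, and that LFM holds exactly when the KKT conditions are necessary for every convex objective which is continuous at a feasible point. Further characterizations and extensions can be found in [6], [10] and [18], and other duals, under Slater's condition, in [14].

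These qualifications are attractive because they ask for no interior point, and convex sets in infinite dimensions often have none. Our objective is to find out whether they really cover such sets. We compare them with the following *interior point condition*:

> **(IP)** There is a closed affine subspace $M\supset A$ of finite codimension in $X$ such that $A$ has non-empty interior relative to $C\cap M$.

Thus (IP) says that, near some feasible point, all the inequalities together amount to finitely many linear equations. It always holds in finite dimensions, but it is very restrictive in infinite dimensions.

Our main result concerns the *compactly regular* systems of Definition 1. They include all countable Fréchet differentiable systems, and the usual continuously differentiable systems on σ-compact index sets. For compactly regular systems,

$$\text{FM}\ \Longrightarrow\ \text{LFM}\ \Longrightarrow\ \text{(IP)},$$

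provided that $A$ meets $\operatorname{int}C$ (Theorem 1) or that $C$ is a box, such as the positive cone, in $c_0$ or $\ell_p$, $1<p<\infty$ (Theorem 2). So, for these systems, *every* qualification that guarantees the KKT conditions for all linear objectives implies an interior point condition. Theorem 1 holds in every Banach space and needs multipliers only on a non-meagre set. It also applies to constraints defined by a compact operator, whose multipliers may be measures or functions.

The closest earlier results known to us are the following. Convex sets with non-empty interior in a closed affine subspace of finite codimension were identified with the compactly epi-Lipschitzian ones by Borwein, Lucet and Mordukhovich [3]. Conditions of this kind are standard *hypotheses* for multiplier rules (see [16]), whereas here they are conclusions. Ernst and Théra [8] study the necessity of interiority conditions when a calculus rule must hold against a whole class of convex partners; we fix a single system. Wachsmuth [23] obtains a necessity result for Slater points with finitely many linear constraints over a box in a Lebesgue space. In finite dimensions, well-behaved systems are known to split into a linear part and a strictly feasible part ([9], [13], [19]). We have not found the implication from LFM to (IP) in the literature.

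Section 2 fixes the notation. Section 3 introduces compactly regular systems and proves two lemmas. Section 4 contains the main theorems, with examples showing why their assumptions are made. Section 5 derives Slater points and error bounds when $A$ meets $\operatorname{int}C$. Section 6 shows that linear FM systems with Hölder coefficients on $T\subset\mathbb R^m$ are in effect semi-infinite, and finds the exact threshold for this reduction.

## 2. PRELIMINARIES

The closed unit ball of $X^*$ is $B^*$, and $X^*$ carries the norm topology unless we say otherwise. We write $\operatorname{cone}D$ for the convex cone generated by $D\cup\{0\}$, $N_D(z)$ for the normal cone of a convex set $D$ at $z$, and $\alpha^+:=\max\{\alpha,0\}$. The active indices at $z$ form the set $T(z):=\{t\in T\mid f_t(z)=0\}$.

The set

$$\mathcal G:=\{(z,u)\in X\times X^*\mid z\in A,\ u\in N_A(z)\}$$

is closed, so it is a complete metric space. We call $(z,u)\in\mathcal G$ a *KKT pair* if

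$$u\in N_C(z)+\operatorname{cone}\Big(\bigcup_{t\in T(z)}\partial f_t(z)\Big).$$

The system $\sigma$ is *LFM at* $z\in A$ if $(z,u)$ is a KKT pair for every $u\in N_A(z)$. It is *LFM* if this holds at every $z\in A$. It is *FM* if its characteristic cone

$$K:=\operatorname{cone}\Big(\bigcup_{t\in T}\operatorname{epi}f_t^*\cup\operatorname{epi}\delta_C^*\Big)$$

is weak\*-closed, where $\delta_C$ is the indicator function of $C$ and the star denotes conjugation. FM implies LFM [5, Corollary 2].

The system is *linear* if $C=X$ and $f_t=a_t-b_t$, with $a_t\in X^*$ and $b_t\in\mathbb R$. In that case $K=\operatorname{cone}\{(a_t,b_t),\,t\in T;\ (0,1)\}$.

We use Ekeland's principle [7] in the following form. If $\psi:A\to\mathbb R$ is continuous and bounded below, $z_0\in A$ and $\delta>0$, then some $z\in A$ satisfies $\psi(z)\le\psi(z_0)$ and minimizes $\psi+\delta\|\cdot-z\|$ on $A$. For the standard rules of subdifferential calculus we refer to [20] and [24].

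## 3. COMPACTLY REGULAR SYSTEMS

**Definition 1.** *The system $\sigma$ is compactly regular if $T$ is the union of an increasing sequence of sets $T_n$ with the following property. For every $n$, $z\in A$ and $\varepsilon>0$, there are an open ball $U$ centered at $z$ and a finite set $E\subset X^*$ such that each $f_t$, $t\in T_n$, is finite on $U$, and*

$$\partial f_t(x)\subset E+\varepsilon B^*\qquad\text{for all }t\in T_n,\ x\in U.$$

**Proposition 1.** *The system $\sigma$ is compactly regular in each of the following cases:*

(i) *$T$ is countable and each $f_t$ is Fréchet differentiable at the points of $A$;*

(ii) *$T$ is a σ-compact space, each $f_t$ is finite and differentiable, and $(t,x)\mapsto\nabla f_t(x)$ is norm-continuous;*

(iii) *$f_t=g_t\circ\Lambda$ for all $t$, where $\Lambda:X\to Y$ is a compact linear operator into a Banach space and each $g_t:Y\to\mathbb R$ is convex and Lipschitz.*

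*Proof.* In case (i), take $T_n$ finite. The subdifferential of a convex function is norm upper semicontinuous at its points of Fréchet differentiability [20].

In case (ii), take $T_n$ compact. The set $\{\nabla f_t(z)\mid t\in T_n\}$ is compact, and $\nabla f_t(x)\to\nabla f_t(z)$ uniformly on $T_n$ as $x\to z$.

In case (iii), let $T_n$ consist of those $t$ for which $g_t$ is $n$-Lipschitz. For such $t$, the set $\partial f_t(x)=\Lambda^*\partial g_t(\Lambda x)$ lies in the image under $\Lambda^*$ of the ball of radius $n$. This image is relatively compact by Schauder's theorem. $\square$

Case (iii) includes any constraint $\Lambda x\in D$, with $D\subset Y$ closed and convex, once it is written as $\operatorname{dist}(\Lambda x,D)\le0$. The KKT pairs are then those with $u\in N_C(z)+\Lambda^*N_D(\Lambda z)$, so the multipliers are taken in $Y^*$.

The first lemma is a category argument. Baire's theorem is a familiar tool for countable families of support functionals (see [12]). Here it is applied to $\mathcal G$.

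**Lemma 1.** *Let $\sigma$ be compactly regular, and let $O$ be an open subset of $\mathcal G$ in which the KKT pairs are not meagre. Then there are $(z_0,u_0)\in O$ and $R>0$ with the following property. For every $\varepsilon>0$ there are $r>0$ and a polytope $Q\subset X^*$ such that the pairs satisfying*

$$(3.1)\qquad u\in N_C(z)+Q+\varepsilon B^*$$

*are dense in $W:=\{(z,u)\in\mathcal G\mid \|z-z_0\|<r,\ \|u-u_0\|<R\}$.*

*Proof.* Let $\Gamma_n$ be the set of those $(z,u)\in\mathcal G$ for which

$$u\in N_C(z)+n\operatorname{conv}\Big(\{0\}\cup\bigcup_{t\in T_n}\partial f_t(z)\Big).$$

Every KKT pair belongs to some $\Gamma_n$. Hence there are $n$, $(z_0,u_0)\in O$ and $R>0$ such that $\Gamma_n$ is dense in

$$\{(z,u)\in\mathcal G\mid\|z-z_0\|<R,\ \|u-u_0\|<R\}.$$

Given $\varepsilon$, apply Definition 1 to $n$, $z_0$ and $\varepsilon/n$, obtaining $U$ and $E$. Take $Q:=n\operatorname{conv}(E\cup\{0\})$ and any positive $r\le R$ smaller than the radius of $U$. Every pair in $\Gamma_n\cap W$ then satisfies (3.1). $\square$

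It is essential that $R$ does not depend on $\varepsilon$.

Lemma 1 gives information only about the normals close to one functional $u_0$. The next lemma turns such information into a statement about points. It is a Bishop-Phelps type argument, in which the distance to a finite-dimensional subspace serves as an exact penalty.

**Lemma 2.** *Let $(z_0,u_0)\in\mathcal G$, let $\rho,r>0$, and let $V\subset X$ be a finite-dimensional subspace. Assume that, whenever $x\in C$, $(z,u)\in\mathcal G$, $\|z-z_0\|<r$ and $\|u-u_0\|\le2\rho$, there is $h\in x-z+V$ such that*

$$(3.2)\qquad \|h\|\le3\operatorname{dist}(x-z,V),\qquad (u-u_0)(h)\le\frac\rho2\operatorname{dist}(x-z,V).$$

*Then, for every $x\in C$ with $\|x-z_0\|<r/16$, there is $(z,u)\in\mathcal G$ such that*

$$x-z\in V,\qquad \|x-z\|\le15\|x-z_0\|,\qquad\|u-u_0\|\le2\rho .$$

*Proof.* Fix such an $x$, put $\delta:=\rho/14$, and define

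$$\psi(y):=\rho\operatorname{dist}(x-y,V)+\delta\|x-y\|+u_0(z_0-y).$$

All three terms are non-negative on $A$, because $u_0\in N_A(z_0)$. Let $z\in A$ be given by Ekeland's principle. Then

$$\delta\|x-z\|\le\psi(z)\le\psi(z_0)\le(\rho+\delta)\|x-z_0\|.$$

Hence $\|x-z\|\le15\|x-z_0\|$ and $\|z-z_0\|<r$.

The function $\psi+\delta\|\cdot-z\|$ is a sum of continuous convex functions, and it attains its minimum on $A$ at $z$. Put $d:=\operatorname{dist}(x-z,V)$. By the sum rule there is $u\in N_A(z)$ of the form

$$u=u_0+\rho w+e,\qquad\|e\|\le2\delta,$$

where $w$ is a subgradient of the seminorm $\operatorname{dist}(\cdot,V)$ at $x-z$. Thus $\|w\|\le1$, $w$ vanishes on $V$, and $w(x-z)=d$.

In particular $\|u-u_0\|\le2\rho$, so we may take $h$ as in (3.2). Since $w(h)=d$,

$$\rho d=(u-u_0)(h)-e(h)\le\frac\rho2\,d+6\delta d=\frac{13}{14}\,\rho d .$$

Therefore $d=0$, that is, $x-z\in V$. $\square$

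## 4. NECESSITY OF INTERIOR POINTS

### 4.1. Feasible sets which meet the interior of $C$

**Theorem 1.** *Let $\sigma$ be compactly regular. Assume that the KKT pairs $(z,u)$ with $z\in\operatorname{int}C$ form a non-meagre subset of $\mathcal G$. Then the affine hull $M$ of $A$ is closed and has finite codimension, and $A$ has non-empty interior relative to $M$. In particular, (IP) holds.*

By Baire's theorem, the assumption on the KKT pairs holds if $A\cap\operatorname{int}C$ is non-empty and $\sigma$ is LFM at each of its points.

*Proof.* Apply Lemma 1 with $O:=\{(z,u)\in\mathcal G\mid z\in\operatorname{int}C\}$. Put $\rho:=R/3$ and $\varepsilon:=\rho/12$, and take the corresponding $r$ and $Q$. After reducing $r$, the open ball of radius $r$ about $z_0$ lies in $C$, so that $N_C(z)=\{0\}$ on that ball. Let $F:=\operatorname{span}Q$. By (3.1) and density,

$$(4.1)\qquad\operatorname{dist}(u,F)\le\varepsilon\qquad\text{for all }(z,u)\in W.$$

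Let $F_\perp\subset X$ be the common kernel of the elements of $F$. The quotient $X/F_\perp$ is finite-dimensional, so its unit ball lies in a polytope whose vertices have norm less than 2. Lift these vertices to vectors of $X$ of norm less than 2, and let $V$ be the span of the lifts. Then, for every $y\in X$, there is $v\in V$ with $y-v\in F_\perp$ and $\|v\|\le2\|y\|$.

We check (3.2). Let $(z,u)\in W$, $x\in C$ and $d:=\operatorname{dist}(x-z,V)$. Choose $y\in x-z+V$ with $\|y\|=d$, take $v$ as above, and put $h:=y-v$. Then $\|h\|\le3d$ and $h\in F_\perp$. Applying (4.1) to $u$ and to $u_0$, we get

$$(u-u_0)(h)\le2\varepsilon\|h\|\le\rho d/2.$$

Translate so that $z_0=0$. By Lemma 2, every $x$ with $\|x\|<r/16$ can be written as

$$(4.2)\qquad x=z+v,\qquad z\in A,\quad v\in V,\quad\|v\|\le15\|x\|.$$

The rest of the argument is close to [3]. Let $L:=\operatorname{span}A$. By (4.2), the algebraic quotient $X/L$ is finite-dimensional. Give it any norm, and let $\pi$ be the quotient map. In (4.2) we have $\pi x=\pi v$, and $\pi$ is bounded on $V$. Hence $\pi$ is continuous and $L$ is closed.

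Choose a polytope $\Delta\subset A$ which contains $0$ and whose span contains $V\cap L$. Let $a$ be a relative interior point of $\Delta$. If $x\in L$ is small enough, the vector $v$ in (4.2) is a small element of $V\cap L$. Then $a+v\in\Delta$, and

$$\tfrac12(a+x)=\tfrac12z+\tfrac12(a+v)\in A.$$

So $a/2$ is an interior point of $A$ relative to $L$. $\square$

Without (IP), the failure of the multiplier rule is therefore the typical situation.

**Corollary 1.** *Let $X=C$ be a Hilbert space, and let $\sigma$ be a compactly regular system which does not satisfy (IP). Let $f$ be strongly convex and continuously differentiable on $X$. Then, for all $c$ outside a meagre subset of $X^*$, the minimizer of $f-c$ on $A$ does not satisfy the KKT conditions.*

*Proof.* The minimizer $z(c)$ exists, is unique, and is Lipschitz in $c$. It is characterized by $c-\nabla f(z(c))\in N_A(z(c))$. Thus

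$$c\mapsto\big(z(c),\,c-\nabla f(z(c))\big)$$

is a homeomorphism of $X^*$ onto $\mathcal G$, with inverse $(z,u)\mapsto\nabla f(z)+u$. By Theorem 1, the KKT pairs are meagre in $\mathcal G$. $\square$

### 4.2. Boxes in sequence spaces

Sign constraints are usually placed in $C$, which may then have empty interior. A *box* is a set $\{x\in X\mid x(k)\in I_k\text{ for all }k\}$, where the $I_k\subset\mathbb R$ are closed intervals, bounded or not.

**Theorem 2.** *Let $X$ be $c_0$ or $\ell_p$, $1<p<\infty$, and let $C$ be a box. If $\sigma$ is compactly regular and LFM, then (IP) holds.*

*Proof.* Let $V_n$ be the span of the first $n$ unit vectors, and let $\Pi_n$ be the projection which sets the first $n$ coordinates to zero. Then $\operatorname{dist}(y,V_n)=\|\Pi_ny\|$, and $\|\Pi_n^*u\|\to0$ for every $u\in X^*$.

Let $A_n$ be the set of those $z\in A$ for which there is a constant $c$ with the following property: for every $x\in C$ close enough to $z$, some $z'\in A$ satisfies

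$$x-z'\in V_n,\qquad\|x-z'\|\le c\|x-z\|.$$

The sets $A_n$ increase with $n$.

*Step 1: the union of the $A_n$ is dense in $A$.* Let $O_0\subset X$ be an open set which meets $A$, and apply Lemma 1 with $O:=\mathcal G\cap(O_0\times X^*)$. Put $\rho:=R/15$ and $\varepsilon:=\rho/6$, and take the corresponding $r$ and $Q$. Choose $n$ so that $\|\Pi_n^*q\|\le\varepsilon$ for all $q\in Q\cup\{u_0\}$.

For $x,z\in C$ put $h:=\Pi_n(x-z)$. Since $C$ is a box, $z+h\in C$, so every element of $N_C(z)$ is non-positive at $h$. Therefore (3.1) gives $u(h)\le2\varepsilon\|h\|$. By density,

$$(4.3)\qquad(u-u_0)(h)\le\frac\rho2\|h\|\qquad\text{for all }(z,u)\in W,\ x\in C.$$

Thus Lemma 2 applies at $(z_0,u_0)$, and $z_0\in A_n\cap O_0$. This proves the density.

We shall need slightly more. Let $(z_1,u_1)\in W$ with $\|u_1-u_0\|\le2\rho$. Any $(z,u)\in\mathcal G$ with $z$ near $z_1$ and $\|u-u_1\|\le12\rho$ belongs to $W$, and (4.3) gives $(u-u_1)(h)\le3\rho\|h\|$. So Lemma 2 applies at $(z_1,u_1)$, with $6\rho$ in place of $\rho$, and $z_1\in A_n$.

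The pairs produced by Lemma 2 at $(z_0,u_0)$ are of this kind. Consequently, every $x\in C$ near $z_0$ can be written as

$$(4.4)\qquad x=z+v,\qquad z\in A_n,\quad v\in V_n,\quad\|v\|\le15\|x-z_0\|.$$

We fix one such $z_0$, and denote the corresponding $n$ by $n_0$.

*Step 2: each $A_n$ is convex.* Let $z=\theta_1z_1+\theta_2z_2$, with $z_i\in A_n$, $\theta_i>0$ and $\theta_1+\theta_2=1$. Every $x\in C$ can be written as $\theta_1x_1+\theta_2x_2$, with

$$x_i\in C,\qquad\theta_i|x_i-z_i|\le|x-z|\quad\text{coordinatewise}.$$

Indeed, in each coordinate we move $z_1(k)$ and $z_2(k)$ inside $I_k$, both in the direction of $x(k)-z(k)$, until their weighted mean reaches $x(k)$.

If $x$ is near $z$, then $x_i$ is near $z_i$. Let $z_i'$ correspond to $x_i$ in the definition of $A_n$. The point $\theta_1z_1'+\theta_2z_2'$ shows that $z\in A_n$.

*Step 3: construction of $M$.* Put $Z:=\operatorname{span}(C-C)$ and $L_n:=\operatorname{span}(A_n-A_n)\subset Z$. Let $y\in C-C$. Each $I_k$ has a subinterval of length $|y(k)|$ which contains $z_0(k)$. Using the endpoints of these subintervals, we write $y=x-x'$, with $x,x'\in C$ and

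$$\|x-z_0\|\le\|y\|,\qquad\|x'-z_0\|\le\|y\|.$$

Since $C-C$ is convex and symmetric, every element of $Z$ is a multiple of an arbitrarily small element of $C-C$. By (4.4), every $y\in Z$ is therefore of the form

$$y=l+v,\qquad l\in L_{n_0},\quad v\in V_{n_0}\cap Z,\quad\|v\|\le30\|y\|.$$

As in the proof of Theorem 1, it follows that each $L_n$ with $n\ge n_0$ has finite codimension in $Z$ and is closed in $Z$.

The increasing sequence $(L_n)$ is thus eventually constant. Fix $n\ge n_0$ for which $L_n$ has its final value $L$. Since $L$ is closed in $Z$, Step 1 gives $A\subset z_0+L$.

The space $L$ is the common kernel of finitely many continuous functionals on $Z$. Extending them to $X$, we obtain a closed affine subspace $M$ of finite codimension such that

$$A\subset C\cap M\subset z_0+L.$$

*Step 4: an interior point.* Put $V:=V_n\cap L$. The set $A_n$ is convex and its differences span $L$. So it contains a polytope whose differences span a space containing $V$. Let $a$ be a relative interior point of this polytope.

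Choose the vertices $v_0,\dots,v_m$ of a simplex in $V$ which has $0$ in its interior relative to $V$, so small that $a+2v_j\in A_n$ for all $j$. Then $a+v_j\in A_n$.

If $v_j(k)\neq0$, the number $a(k)+v_j(k)$ is interior to $I_k$. Only finitely many $k$ are involved. Hence $x+v_j\in C$ for every $x\in C$ close to $a$.

Now let $x\in C\cap M$ be close to $a$. Since $a+v_j\in A_n$, there are $z_j'\in A$ with

$$x+v_j-z_j'\in V_n,\qquad\|x+v_j-z_j'\|\le c\|x-a\|,$$

where $c$ does not depend on $x$. The vectors $z_j'-x$ belong to $V_n\cap L=V$, and they are close to the $v_j$. If $x$ is close enough to $a$, their convex hull still contains $0$. Hence $x\in\operatorname{conv}\{z_0',\dots,z_m'\}\subset A$. $\square$

### 4.3. The role of the assumptions

In each of the following examples, $\sigma$ is LFM and (IP) fails.

**Example 1** (weak\* continuity is not enough). Let $X=C$ be infinite-dimensional, and let $T:=B^*$, which is weak\*-compact. The system $\{t(x)\le0,\ t\in T\}$ is LFM, and $A=\{0\}$.

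**Example 2** (Gâteaux differentiability is not enough). Let $X=C=\ell_2$, and let $\Lambda$ be a compact, injective, self-adjoint operator. Cover $X\setminus\{0\}$ by countably many closed convex cones $H_k$, on each of which $\|\Lambda u\|\ge c_k\|u\|$ for some $c_k>0$. Cones generated by sufficiently small closed balls will do. Put

$$g_k(x):=\max\{\langle u,x\rangle\mid u\in H_k,\ \|\Lambda u\|\le1\},\qquad f_k:=g_k^2-1.$$

Each $g_k$ is non-negative, convex and Lipschitz. When $g_k(x)>0$, every maximizer satisfies $\|\Lambda u\|=1$, so the maximizer is unique by strict convexity. Hence $f_k$ is Gâteaux differentiable everywhere.

By the bipolar theorem, $A$ is the image of the unit ball under $\Lambda$. It is compact, so (IP) fails.

Let $0\ne u\in N_A(z)$, scaled so that $\|\Lambda u\|=1$. Then $\langle u,z\rangle=1$. If $u\in H_k$, we get $f_k(z)=0$ and $\nabla f_k(z)=2u$. Thus $\sigma$ is LFM.

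**Example 3** ($C$ cannot be arbitrary). In $\ell_2$, let

$$D:=\Big\{x\ge0\ \Big|\ \sum_kx(k)\le1\Big\},\qquad q(k):=\frac1k,\qquad C:=D+\mathbb R_+q.$$

The set $C$ is closed because $D$ is weakly compact. Let $a_n(x):=\sum_{k\le n}x(k)$ and $f_n:=a_n-1$. Then $A=D$. The closed affine hull of $A$ is $\ell_2$, and $z+sq\in C\setminus A$ for all $z\in A$ and $s>0$. So (IP) fails.

For $z\in A$ we have $N_C(z)=\{v\in N_A(z)\mid\langle v,q\rangle\le0\}$. Let $u\in N_A(z)$ and $\mu:=\langle u,z\rangle=\sup_ku(k)^+$. If $\mu=0$, then $u\le0$, and so $u\in N_C(z)$.

If $\mu>0$, then $z$ has sum 1 and is supported on the finite set where $u(k)=\mu$. For large $n$, the constraint $f_n$ is active at $z$, and $v:=u-\frac\mu2a_n$ satisfies

$$\sup_kv(k)=\langle v,z\rangle=\frac\mu2,\qquad\langle v,q\rangle\le0.$$

Hence $v\in N_C(z)$, and $\sigma$ is LFM.

**Example 4** (spaces which are not Banach). The definitions of LFM and (IP) make sense in any locally convex space.

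By Eidelheit's theorem [17], every non-normable Fréchet space admits a continuous linear surjection $(a_k)_k$ onto $\mathbb R^{\mathbb N}$. This map is open, so the annihilator of its kernel is $\operatorname{span}\{a_k\}$. The countable system $\{\pm a_k(x)\le0\}$ is therefore LFM, and its solution set has infinite codimension.

By a theorem of Fonf [11], every incomplete separable normed space contains a non-empty bounded closed convex set without support points. Such a set has no interior point and lies in no closed hyperplane. It is an intersection of countably many half-spaces, and the resulting system is LFM because all the normal cones are trivial.

We do not know whether Theorem 2 extends to boxes in $L_p$ over a non-atomic measure.

## 5. SLATER POINTS AND STABILITY

For finitely many differentiable convex inequalities in $\mathbb R^n$, Li [15] proved that LFM is equivalent to the existence of local error bounds at all feasible points. For two Lipschitz convex inequalities in finite dimensions, LFM no longer gives an error bound at every point [1]. Theorem 1 allows us to recover one on a dense open set.

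**Theorem 3.** *Let $\sigma$ be compactly regular. Assume that $A\cap\operatorname{int}C$ is non-empty and that $\sigma$ is LFM at each of its points. Let $M$ be as in Theorem 1, and let $\operatorname{ri}A$ and $\operatorname{rbd}A$ be the interior and the boundary of $A$ in $M$. Let $T^=$ be the set of those $t$ for which $f_t$ vanishes on $A$.*

(i) *There are a finite set $S\subset T$ and $\kappa>0$ such that*

$$\operatorname{dist}(x,M)\le\kappa\sum_{t\in S}f_t(x)^+\qquad\text{for all }x\in X.$$

(ii) *If $t\notin T^=$, then $f_t<0$ on $\operatorname{ri}A$. If all the $f_t$ are Gâteaux differentiable at the points of $A$, then*

$$A=\{x\in C\cap M\mid f_t(x)\le0,\ t\notin T^=\}.$$

(iii) *There is a dense, relatively open subset $\Omega$ of $\operatorname{rbd}A\cap\operatorname{int}C$ with the following property. For each $z_0\in\Omega\cup\operatorname{ri}A$ there are $n$ and $\kappa>0$ such that*

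$$(5.1)\qquad\operatorname{dist}(x,A)\le\kappa\sup_{t\in T_n}f_t(x)^+\qquad\text{for all $x$ near $z_0$}.$$

*Proof.* Since $\operatorname{ri}A$ is dense in $A$, we can fix $a\in\operatorname{ri}A\cap\operatorname{int}C$. Put $L:=M-a$.

(i) The cone $N_A(a)=L^\perp$ is a finite-dimensional subspace. Apply LFM at $a$ to the elements of a basis of $L^\perp$ and to their negatives. We obtain finitely many $u_i\in\partial f_{t_i}(a)$, with $t_i\in T(a)$, such that every $u\in L^\perp\cap B^*$ is a non-negative combination of the $u_i$ with uniformly bounded coefficients. The conclusion follows from

$$\operatorname{dist}(x,M)=\max_{u\in L^\perp\cap B^*}u(x-a),\qquad u_i(x-a)\le f_{t_i}(x).$$

(ii) A convex function which attains its maximum over $A$ at a point of $\operatorname{ri}A$ is constant on $A$. This gives the first assertion.

For the second, separation in $M$ and the Hahn-Banach theorem show that

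$$(5.2)\qquad\text{for each }z\in\operatorname{rbd}A\text{ there is }u\in N_A(z)\text{ with }u(z-a)=1.$$

Suppose that $x\in(C\cap M)\setminus A$ satisfies $f_t(x)\le0$ for all $t\notin T^=$. The segment from $a$ to $x$ meets $\operatorname{rbd}A$ at a point $z\ne x$. Then $z\in\operatorname{int}C$ and $T(z)\subset T^=$. For $t\in T^=$ we have $\nabla f_t(z)(z-a)=0$, because $f_t$ vanishes on the segment from $a$ to $z$. So LFM at $z$ contradicts (5.2).

(iii) Put $\varphi_n:=\sup_{t\in T_n}f_t^+$. By Definition 1, the functions $f_t$, $t\in T_n$, have uniformly bounded subgradients near each point of $A$. Hence $\varphi_n$ is Lipschitz near each point of $A$.

Let $Z_n$ be the set of those $z\in\operatorname{rbd}A\cap\operatorname{int}C$ such that

$$(5.3)\qquad s\le n\,\varphi_n\big(z+s(z-a)\big)\qquad\text{for all }s>0.$$

These sets increase with $n$, and they cover $\operatorname{rbd}A\cap\operatorname{int}C$. Indeed, by LFM the functional in (5.2) is a finite non-negative combination of subgradients of active constraints. The subgradient inequality then gives (5.3) for large $n$.

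Let $\Omega$ be the union of the interiors of the closures of the $Z_n$, both taken in $\operatorname{rbd}A\cap\operatorname{int}C$. It is open, and it is dense by Baire's theorem.

Let $z_0\in\Omega$. Choose $n$ so that $S\subset T_n$ and $z_0$ is interior to the closure of $Z_n$. The gauge of $A-a$ is continuous on $L$. Hence every $x\in M\setminus A$ near $z_0$ has the form

$$x=z+s(z-a),\qquad s>0,$$

with $z\in\operatorname{rbd}A$ near $z_0$. Approximating $z$ by points of $Z_n$, and using the continuity of $\varphi_n$ at $x$, we get $s\le n\varphi_n(x)$. Since $\operatorname{dist}(x,A)\le s\|z-a\|$, inequality (5.1) holds for $x\in M$ near $z_0$.

If $z_0\in\operatorname{ri}A$, the same conclusion is trivial, and we choose any $n$ with $S\subset T_n$.

Finally, for an arbitrary $x$ near $z_0$, take $x'\in M$ with $\|x-x'\|\le2\operatorname{dist}(x,M)$. If $\ell$ is a local Lipschitz constant of $\varphi_n$, then

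$$\operatorname{dist}(x,A)\le\|x-x'\|+\kappa\varphi_n(x')\le2(1+\kappa\ell)\operatorname{dist}(x,M)+\kappa\varphi_n(x).$$

Together with (i), this gives (5.1) with a larger constant. $\square$

For a differentiable system as in Theorem 3, part (ii) says that the inequalities reduce to finitely many linear equations and a family with a Slater point.

In case (i) of Proposition 1 the sets $T_n$ are finite. Then (5.1) shows that one finite subsystem describes $A$ near $z_0$, and that the feasible set is calm there under right-hand side perturbations. In [5, Proposition 3], by contrast, the finite subsystem depends on the linear consequence being derived.

## 6. REDUCTION TO SEMI-INFINITE SYSTEMS

So far the conclusions have concerned finite codimension. If the data depend on the index in a Hölder way, the cones in the qualifications must themselves be finite-dimensional. The proof is a standard combination of category and covering numbers.

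A *modulus* is a non-decreasing function $\omega:(0,\infty)\to(0,\infty)$ which tends to $0$ at $0$. Consider the condition

$$(6.1)\qquad\liminf_{\delta\downarrow0}\frac{\omega(\delta)}{\delta^\alpha}<\infty\quad\text{for some }\alpha>0,$$

which holds for every Hölder modulus. A map $t\mapsto a_t$ *has modulus* $\omega$ if $\|a_s-a_t\|\le\omega(|s-t|)$ whenever $s\neq t$.

**Lemma 3.** *Let $T\subset\mathbb R^m$, and let $t\mapsto a_t\in X^*$ have a modulus which satisfies (6.1). Then every non-empty convex set $D\subset\operatorname{cone}\{a_t\mid t\in T\}\times\mathbb R$ which is norm-closed in $X^*\times\mathbb R$ is finite-dimensional.*

*Proof.* We may suppose that $T\neq\emptyset$, that $\alpha\le1$, and that $\omega(\delta_j)\le c\,\delta_j^\alpha$ along a sequence $\delta_j\downarrow0$. Let

$$E_n:=\Big\{\Big(\sum_{i=1}^n\lambda_ia_{t_i},\,\beta\Big)\ \Big|\ t_i\in T,\ |t_i|\le n,\ 0\le\lambda_i\le n,\ |\beta|\le n\Big\},$$

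and put $N:=nm+n+1$. Take a $\delta_j$-net of the parameters. It shows that $E_n$, and hence its closure, can be covered by $O(\delta_j^{-N})$ closed balls of radius $O(\delta_j^\alpha)$.

The sets $E_n$ cover $D$. By Baire's theorem, the closure of some $E_n$ contains a non-empty relatively open subset of $D$. If $\dim D\ge k$, this subset contains a $k$-dimensional simplex. To cover that simplex by such balls, one needs at least a constant times $\delta_j^{-\alpha k}$ of them. Hence $k\le N/\alpha$. $\square$

**Theorem 4.** *Let $X$ be an infinite-dimensional Banach space, and let $\omega$ be a modulus. The following statements are equivalent:*

(i) *$\omega$ satisfies (6.1);*

(ii) *for every $m$, every $T\subset\mathbb R^m$, and every linear FM system $\{a_t(x)\le b_t,\ t\in T\}$ such that $t\mapsto a_t$ has modulus $\omega$, the functionals $a_t$ span a finite-dimensional space.*

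*Proof.* [(i) ⇒ (ii)] The cone $K$ is weak\*-closed, hence norm-closed. Apply Lemma 3 with $D=K$.

[(ii) ⇒ (i)] Suppose that (6.1) fails. Then $\inf_{0<\delta\le1}\omega(\delta)/\delta^\alpha>0$ for every $\alpha>0$.

We use the classical iteration of a space-filling curve (see [22]). Let $(p_1,p_2)$ be a Hölder map of $[0,1]$ onto $[0,1]^2$. Put $\gamma_k:=p_1\circ p_2^{\,k-1}$, where the exponent denotes iteration. Each $\gamma_k$ is Hölder. By induction, $(\gamma_1,\dots,\gamma_k,p_2^{\,k})$ maps $[0,1]$ onto $[0,1]^{k+1}$. By compactness, $(\gamma_k)_k$ maps $[0,1]$ onto $[0,1]^{\mathbb N}$.

Take linearly independent unit vectors $v_k\in X^*$. Choose $0<c_k\le2^{-k}$ so that $c_k\gamma_k$ has modulus $2^{-k}\omega$. Then

$$a_t:=\sum_kc_k\gamma_k(t)v_k,\qquad t\in[0,1],$$

has modulus $\omega$. Its range $Q$ is a compact convex set which contains $0$ and all the $c_kv_k$.

The system $\{a_t(x)\le1,\ t\in[0,1]\}$ has characteristic cone $\operatorname{cone}(Q\times\{1\})$. This cone has a compact base which misses the origin, so it is weak\*-closed. Thus the system is FM, and (ii) fails. $\square$

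No regularity of $b_t$ is required in Theorem 4. Its local counterpart gives a simple test for the LFM property.

**Corollary 2.** *Let $T\subset\mathbb R^m$ and $z\in A\cap\operatorname{int}C$. Assume that the $f_t$ are finite, that they are Gâteaux differentiable at $z$, and that $t\mapsto\nabla f_t(z)$ is Hölder. If $\sigma$ is LFM at $z$, then the gradients $\nabla f_t(z)$, $t\in T(z)$, span a finite-dimensional space. The converse holds if, in addition, $T$ is compact, $(t,x)\mapsto f_t(x)$ is continuous, and some point makes every $f_t$ negative.*

*Proof.* For the first assertion, apply Lemma 3 to $N_A(z)\times\{0\}$, and note that $N_A(z)$ contains the active gradients.

For the converse, let $\varphi:=\max_{t\in T}f_t$. If $\varphi(z)<0$, then $N_A(z)=\{0\}$. If $\varphi(z)=0$, Slater's condition gives $N_A(z)=\operatorname{cone}\partial\varphi(z)$. Moreover, $\partial\varphi(z)$ is the weak\*-closed convex hull of the active gradients [24]. These form a compact subset of a finite-dimensional space, so their convex hull is already closed. $\square$

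**Example 5.** In $X=C=H^1(0,1)$, consider the system $\{x(t)\le1,\ t\in[0,1]\}$. It has a Slater point and a compact index set. The evaluation functionals are linearly independent and Hölder of exponent $1/2$ in $t$. By Corollary 2, the system is not LFM at the constant function 1, so it is not FM either.

Thus (IP) is not sufficient for LFM. Example 5 also qualifies the closing paragraph of [5], where a Slater-type condition is described as stronger than FM. In infinite dimensions that comparison holds for measure-valued multipliers, but not for finitely supported ones.
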